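# Sharp adaptive estimation of a conditional density slice and the price of dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract** Under the bivariate mean integrated squared error, one data-driven estimator of a conditional density is known to be sharp minimax over anisotropic Sobolev, analytic–Sobolev and analytic classes, and to attain the univariate rate when the response is independent of the predictor. In applications, however, a conditional density is read through its slices, that is, at given values of the predictor. This article asks whether the same properties can be combined for a slice. Exact minimax constants are found for all three families. Adaptation is free for Sobolev classes and for analytic classes. For an analytic–Sobolev class it is free if and only if the radius does not exceed a finite positive critical value. Beyond that value the risk is multiplied by a constant, which is expressed through an Orlicz norm of the slice. A single estimator attains all these bounds for an unknown design, and under independence it attains the sharp univariate constant.

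**Keywords** Dimension reduction · Exact constant · Fixed and random design · Large deviations · Price of adaptation

## 1 Introduction

We observe independent pairs $(Y_l,X_l)$, $l=1,\dots,n$, where given $X_l=x$ the response $Y_l$ has the conditional density (c.d.) $f(y|x)$. The predictors are either a sample from a design density $p$ on $[0,1]$ (random design) or its quantiles of orders $l/(n+1)$ (fixed design).

For this model Efromovich (2007, 2010a) constructed an estimator whose mean integrated squared error (MISE) is sharp minimax over three families of anisotropic classes at once. If the response does not depend on the predictor, its MISE is within the factor $\int_0^1p^{-1}(x)\,dx$ of the univariate minimax risk. The actuarial example of Efromovich (2010a) displays two slices of the estimate, namely the densities of the premium at the lowest and the highest credit score. The bivariate MISE gives no guarantee for such curves. We therefore fix $x_0\in[0,1]$, set $g(y):=f(y|x_0)$, and study the risk
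$$\mathcal R(\check g,f):=E_f\int_{-\infty}^{\infty}(\check g(y)-g(y))^2\,dy. \tag{1}$$
Can one estimator of the slice be sharp minimax over all three families and also reduce the dimension?

The answer is not monotone in the smoothness. An estimator that uses frequencies up to $U$ in the response and up to $W$ in the predictor solves about $U$ pointwise problems at once. To reduce the dimension, it must keep the probability of a false discovery at resolution $W$ near $1/W$. The cost of this protection is governed by $\ln(W)/U$. This ratio vanishes for Sobolev classes and for analytic classes, but it has a positive limit for the intermediate analytic–Sobolev classes. Further, the noise variance at $y$ is proportional to $g(y)$, so the price depends on the shape of the slice.

The closest work on the risk (1) is Bertin et al. (2016). They obtain oracle inequalities up to constant factors and adaptive rates without a logarithmic loss over anisotropic Hölder balls. Their kernel rule keeps the inverse bandwidth in $y$ above $\ln^2n$, which excludes the regime where the price appears. For a scalar functional at a point, adaptation costs a logarithmic factor (Lepski 1990; Brown and Low 1996). Exact constants for that problem over Sobolev classes are due to Tsybakov (1998) and Butucea (2001), and we use the same kernel shape. Cai and Low (2005) describe, at the level of rates, how the logarithm disappears when the loss is averaged over a neighborhood. Rates for dimension reduction under the global loss are studied in Efromovich (2010b). To our knowledge, neither exact constants nor the possibility of sharp adaptation have been established for (1).

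Section 2 gives the minimax risks and the price of adaptation. Section 3 presents an estimator that attains them. Section 4 contains the proofs.

We close the Introduction with notation. The letters $C,c$ denote positive constants that do not depend on $n$ or on the member $f$ of a given class, terms $o(1)$ are uniform over the class, and $n$ is sufficiently large. The $L_2$ norm and inner product on the line or on $[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $\langle\phi,\psi\rangle_n:=n^{-1}\sum_l\phi(X_l)\psi(X_l)$, with the norm $\|\cdot\|_n$. Set $\varphi_0:=1$, $\varphi_r(x):=2^{1/2}\cos(\pi rx)$ and $c_r:=\varphi_r(x_0)$. Let $\chi:=1$ if $0<x_0<1$ and $\chi:=2$ otherwise. For $m\ge1$ set
$$\delta:=\frac1{2m},\qquad \theta:=1-\delta,\qquad \kappa:=\frac{\chi\delta}{\sin(\pi\delta)},\qquad d_n:=\frac1{np(x_0)}. \tag{2}$$
Finally, with $\Phi(s):=s-\ln(1+s)$, define the Orlicz norm
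$$N_t(\phi):=\sup\Big\{\int s(y)|\phi(y)|\,dy:\ s\ge0,\ \int\Phi(s(y))\,dy\le t\Big\}. \tag{3}$$
For a nonnegative trace-class operator $S$, $N_t(S)$ is the same norm of its sequence of eigenvalues, with sums in place of integrals.

## 2 Benchmarks for slice estimation

Let $h(u|x):=\int e^{iuy}f(y|x)\,dy$ and $h_r(u):=\int_0^1h(u|x)\varphi_r(x)\,dx$. Set
$$\|f\|_a^2:=\sum_{r=0}^\infty\pi^{-1}\int_0^\infty a_r(u)|h_r(u)|^2\,du. \tag{4}$$
The next two assumptions hold throughout, and every result covers both types of design.

**Assumption 1** The c.d. belongs to one of the classes $\{f\text{ is a c.d.}:\|f\|_a^2\le Q\}$ of Efromovich (2010a):

- the Sobolev class $\mathcal S(\alpha,m,Q)$, where $a_r(u)=u^{2\alpha}+(\pi r)^{2m}$;
- the analytic–Sobolev class $\mathcal{AS}(\gamma,m,Q)$, where $a_r(u)=e^{\gamma u}+(\pi r)^{2m}$;
- the analytic class $\mathcal A(\gamma_1,\gamma_2,Q)$, where $a_r(u)=e^{\gamma_1u}+e^{\gamma_2r}$.

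Here $\alpha,m\ge1$ and $\gamma,\gamma_1,\gamma_2,Q>0$ are real. We take the version of $f$ for which $x\mapsto f(\cdot|x)$ is continuous in $L_2$.

**Assumption 2** The design density is continuous and positive on $[0,1]$.

The first benchmark is the risk of a statistician who knows the class and the design.

**Theorem 1** *For each of these classes $\mathcal F$,*
$$\inf_{\check g}\sup_{f\in\mathcal F}\mathcal R(\check g,f)=(1+o(1))R_n(\mathcal F),$$
*where*
$$R_n(\mathcal S):=\kappa Q\,\frac{J_2}{J_1}\Big[\frac{J_1d_n}{\pi Q}\Big]^{2\alpha\theta/(2\alpha+1)}, \tag{5}$$
$$R_n(\mathcal{AS}):=\kappa Q^{\delta}\Big[\frac{d_n\ln n}{\pi\gamma}\Big]^{\theta}, \tag{6}$$
$$R_n(\mathcal A):=\frac{\chi d_n\ln^2n}{\pi\gamma_1\gamma_2}. \tag{7}$$
*In (5), with $D(z):=\delta+\theta z$ and $\mu(z):=[zD^{1/\theta}(z)]^{1/(2\alpha)}$,*
$$J_1:=\int_0^1(1-z)D^{1/\theta}(z)\,d\mu(z),\qquad J_2:=\int_0^1(1-z)D^{\delta/\theta}(z)\,d\mu(z).$$

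The second benchmark concerns estimators that must also perform well at very smooth conditional densities. For the class $\mathcal{AS}(\gamma,m,Q)$ set $\sigma(g):=N_{\pi\gamma/m}(g)$ and
$$\Pi:=\max\Big\{1,\ \sup_{f\in\mathcal{AS}(\gamma,m,Q)}\Big[\frac{1-\|f\|_a^2/Q}{\delta}\Big]^{\delta}\Big[\frac{\sigma(f(\cdot|x_0))}{\theta}\Big]^{\theta}\Big\}. \tag{8}$$
Define $\Pi_0\le\Pi$ in the same way, with the supremum restricted to $f$ that do not depend on $x$.

**Theorem 2** *Consider the condition*
$$\mathcal R(\check g,f)\le n^{-1+o(1)}, \tag{9}$$
*where $f$ is fixed and the term $o(1)$ may depend on $f$.*

(a) *If (9) holds for every $f\in\bigcup_{Q'>0}\mathcal A(\gamma,1,Q')$, then*
$$\sup_{f\in\mathcal{AS}(\gamma,m,Q)}\mathcal R(\check g,f)\ge(\Pi+o(1))R_n(\mathcal{AS}).$$

(b) *If (9) is assumed only for those $f$ in this union that do not depend on $x$, then the same bound holds with $\Pi_0$ in place of $\Pi$.*

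The two factors in (8) compete. A concentrated slice can hide more dependence on the predictor, but it uses more of the radius. The outcome is a phase transition.

**Lemma 1** *There is $Q^*=Q^*(\gamma,m,x_0)\in(0,\infty)$ such that $\Pi=1$ if and only if $Q\le Q^*$. Both $\Pi$ and $\Pi_0$ are finite, and both are of order $(\ln Q)^\theta$ as $Q\to\infty$.*

Thus, for large $Q$, dimension reduction alone rules out sharp minimaxity.

## 3 Estimator and its optimality

Set $L:=\lceil\ln\ln n\rceil$, $T:=\lceil\log_2L\rceil$ and $\bar U:=n^{3/8}$. Let $\bar M$ be the largest power of two not exceeding $n^{3/5}$. The numbers $M=1,2,4,\dots,\bar M$ are called *cutoffs*. Let $\mathcal V$ be the span of $\{\varphi_r:r<\bar M\}$. If the matrix $(\langle\varphi_r,\varphi_{r'}\rangle_n)_{r,r'<\bar M}$ has an eigenvalue below $1/n$, all estimators are set to zero. Otherwise, for $K\in\mathcal V$ define $K^\sharp\in\mathcal V$ by
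$$\langle K^\sharp,\phi\rangle_n=\langle K,\phi\rangle\quad\text{for all }\phi\in\mathcal V.$$

A *weight* is a real function $w(u,x)$ that vanishes for $u\ge\bar U$ and satisfies $w(u,\cdot)\in\mathcal V$. It defines the linear estimator
$$\hat g_w:=\sum_{l=1}^n\eta_{w,l},\qquad \eta_{w,l}(y):=\frac1{\pi n}\int_0^{\bar U}w(u,X_l)\cos(u(Y_l-y))\,du. \tag{10}$$
We also need the statistics
$$V(w,w'):=\frac1{\pi n}\int_0^{\bar U}\langle w(u,\cdot),w'(u,\cdot)\rangle_n\,du,\qquad V(w):=V(w,w),\qquad S_w:=\sum_l\eta_{w,l}\otimes\eta_{w,l}.$$
The nonzero eigenvalues of $S_w$ are those of the matrix $(\langle\eta_{w,l},\eta_{w,l'}\rangle)$.

A *filter* is an array $\lambda_r(u)\in[0,1]$. If it is supported on $u<\bar U$, $r<\bar M$, its weight is $w(u,\cdot):=(\sum_r\lambda_r(u)c_r\varphi_r)^\sharp$. Then (10) shrinks the least squares estimates of $h_r(u)$ by $\lambda_r(u)$. Write $\lambda^{<M}$ and $\lambda^{\ge M}$ for $\lambda_r(u)I(r<M)$ and $\lambda_r(u)I(r\ge M)$.

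We use the following family $\Lambda$ of blockwise filters. Choose powers of two $U\in[1,\bar U]$ and $W\in[1,\bar M]$. Divide $[0,U)\times[0,W)$ into an $L\times L$ grid of equal blocks, give each block a value from $\{0,1/L,\dots,1\}$, and set the filter to zero elsewhere. Note that $\ln|\Lambda|\le CL^3$.

The estimator is constructed in three steps.

*Step 1 (detection).* Set $t_M:=\ln M+L^4$. A cutoff $M$ *passes* if, for every $\lambda\in\Lambda$, the weight $w$ of $\lambda^{\ge M}$ satisfies
$$\|\hat g_w\|\le(1+1/\ln n)\,[V(w)+N_{2t_M}(S_w)]^{1/2}+(M/n)^{1/2}. \tag{11}$$
The cutoff $\bar M$ always passes. Let $\hat M$ be the smallest cutoff such that all $M\ge\hat M$ pass.

*Step 2 (selection).* Let $w_M$ be the weight of the filter $I(u<\bar U,r<M)$. Let $\mathcal W_M$ consist of the weights of $\lambda^{<M}$ and the design-free weights $w(u,x)=\lambda_0(u)$, for $\lambda\in\Lambda$. Set $\tilde g_M:=\hat g_{\hat w}$, where $\hat w$ minimizes
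$$\|\hat g_w-\hat g_{w_M}\|^2+2V(w,w_M)\quad\text{over }w\in\mathcal W_M. \tag{12}$$

*Step 3 (averaging).* Set
$$\tilde g:=T^{-1}\sum_{j=0}^{T-1}\tilde g_{M_j},\qquad M_j:=\min(2^j\hat M,\bar M). \tag{13}$$

Step 1 follows the idea of Lepski (1990), with a threshold that learns the shape of the slice from the spectrum of $S_w$. Step 2 is a Mallows-type rule. Step 3 makes almost all the cutoffs used either much larger or much smaller than the critical resolution. This is why the two sources of error enter (8) through a maximum rather than a sum.

**Theorem 3** *The estimator (13) has the following properties.*

(a) *For every Sobolev or analytic class $\mathcal F$, $\sup_{f\in\mathcal F}\mathcal R(\tilde g,f)=(1+o(1))R_n(\mathcal F)$.*

(b) *For every analytic–Sobolev class, $\sup_{f\in\mathcal{AS}}\mathcal R(\tilde g,f)=(\Pi+o(1))R_n(\mathcal{AS})$. Moreover, uniformly over the class,*
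$$\mathcal R(\tilde g,f)\le(1+o(1))\max\{1,\delta^{-\delta}(\sigma(g)/\theta)^\theta\}\,R_n(\mathcal{AS}).$$

(c) *Let $f(y|x)\equiv g(y)$. Uniformly over such $f$ in $\mathcal S(\alpha,m,Q)$,*
$$\mathcal R(\tilde g,f)\le(1+o(1))[(2\alpha+1)Q]^{1/(2\alpha+1)}\Big[\frac{\alpha}{\pi(\alpha+1)n}\Big]^{2\alpha/(2\alpha+1)}.$$
*Uniformly over such $f$ in $\mathcal{AS}(\gamma,m,Q)$, $\mathcal R(\tilde g,f)\le(1+o(1))\ln(n)/(\pi\gamma n)$.*

The bounds in (c) are the sharp minimax risks of univariate density estimation (Golubev 1992; Schipper 1996). In particular, they carry no penalty for a nonuniform design. By (7), an estimator that is sharp minimax over all analytic classes satisfies (9). Theorems 2 and 3 and Lemma 1 therefore answer the question of the Introduction.

**Corollary 1** *An estimator of the slice that is sharp minimax over all Sobolev classes, all analytic classes and the class $\mathcal{AS}(\gamma,m,Q)$ exists if and only if $Q\le Q^*(\gamma,m,x_0)$. In that case (13) is such an estimator, and it is also sharp minimax under independence. If $Q>Q^*$, the smallest possible loss over $\mathcal{AS}(\gamma,m,Q)$ is the factor $\Pi$, and (13) attains it.*

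To see which slices are expensive, let $g(y)=s^{-1}g_1((y-y_1)/s)$ with a bounded density $g_1$. Then $\sigma(g)=N_{\pi\gamma/(ms)}(g_1)$, which decreases to zero as the scale $s$ grows. By Theorem 3(b), the risk at a sufficiently dispersed slice does not exceed the minimax benchmark. The price is paid at concentrated slices. These conclusions are asymptotic, and the tuning sequences of (13) are not intended for small samples.

## 4 Proofs

We begin with facts used throughout. Convexity of $\Phi$ gives $N_{ct}\le cN_t$ for $c\ge1$. Young's inequality gives $sv\le\Phi(s)+v^2/(2(1-v))$ for $0\le v<1$. Taking $v=|\phi|/\tau$ and optimizing in $\tau$ yields, for functions and for sequences,
$$N_t(\phi)\le(2t)^{1/2}\|\phi\|+t\|\phi\|_\infty,\qquad \|\phi\|^2\le\|\phi\|_1\|\phi\|_\infty. \tag{14}$$
Hence $\sigma$ is uniformly continuous on probability densities with respect to the sup-norm.

Since $c_r^2=1+\cos(2\pi rx_0)$ for $r\ge1$, Abel summation gives $\sum b_rc_r^2=\chi\sum b_r+O(1)$ for nonincreasing summable $b_r\in[0,1]$. In particular, for $k(v):=1/(1+v^{2m})$,
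$$\sum_rc_r^2k(\pi r/W)=\kappa W+O(1),\qquad \sum_rc_r^2k^2(\pi r/W)=\theta\kappa W+O(1). \tag{15}$$
We shall often use $v^{2m}k^2=k-k^2$.

Write $R_n:=R_n(\mathcal F)$ and $p_0:=p(x_0)$, and introduce the following scales.

| Class | $U_n$ | $W_n$ |
|---|---|---|
| $\mathcal S$ | $n^{1/(2\alpha+1)}$ | $(n/U_n)^\delta$ |
| $\mathcal{AS}$ | $\gamma^{-1}\ln n$ | $(n/U_n)^\delta$ |
| $\mathcal A$ | $\gamma_1^{-1}\ln n$ | $\gamma_2^{-1}\ln n$ |

In all cases $R_n\asymp U_nW_n/n$. In the first two cases also $R_n\asymp W_n^{1-2m}=(U_n/n)^\theta$.

**Lemma 2** *With probability at least $1-e^{-n^c}$ the design is* regular*, meaning that for all absolutely continuous $G\ge0$*
$$\Big|n^{-1}\sum_lG(X_l)-\int Gp\Big|\le Cn^{-1/9}\int G+Cn^{-3/4}\int|G'|. \tag{16}$$
*For a regular design and $K\in\mathcal V$, we have $\|K\|_n\asymp\|K\|$ and $\|K^\sharp\|_n\le C\|K\|$.*

*Further, let $K=\sum b_rc_r\varphi_r$, where $b_r\to0$, $\sum|b_{r+1}-b_r|\le C$, $\|K\|^2\le CW_n$ and $\|K'\|\le C\bar M\|K\|$. Then, uniformly over such $K$ and over regular designs,*
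$$\|K\|_n^2=p_0\|K\|^2+o(W_n),\qquad n^{-1}\sum_lK^2(X_l)|X_l-x_0|=o(W_n). \tag{17}$$
*If also $K\in\mathcal V$, then*
$$\|K^\sharp-K/p_0\|_n^2=o(W_n). \tag{18}$$

*Proof of Lemma 2* Divide $[0,1]$ into $\lceil n^{3/4}\rceil$ intervals of equal $p$-mass. Every interval contains its expected number of predictors up to a relative error $n^{-1/9}$. This is certain for the fixed design, and by Chernoff's bound it has the stated probability for the random design. On each interval the oscillation of $G$ is at most the integral of $|G'|$. This gives (16).

For $\phi\in\mathcal V$ we have $\|\phi'\|\le\pi\bar M\|\phi\|$. Thus (16) and polarization give
$$\langle\phi,\psi\rangle_n=\int\phi\psi p+o(1)\|\phi\|\|\psi\|\quad\text{on }\mathcal V,$$
which implies the two norm bounds.

Next, $c_r\varphi_r(x)=\cos\pi r(x-x_0)+\cos\pi r(x+x_0)$ for $r\ge1$, so Abel summation gives $|K(x)|\le C/|x-x_0|$. Together with (16) and continuity of $p$, this proves (17) and $\|K(p-p_0)\|^2=o(W_n)$. Finally, for $\phi=K^\sharp-K/p_0$,
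$$\|\phi\|_n^2=\int K\phi\,(1-p/p_0)+o(1)\|K\|\|\phi\|,$$
and (18) follows. Lemma 2 is proved.

Our estimators have norm at most $n^C$, so irregular designs contribute $o(1/n)$ to their risk. Unless stated otherwise, we condition on a regular design from now on. Set $g_w:=E\hat g_w$ and $\xi_w:=\hat g_w-g_w$. By Plancherel's identity the norms $\|\eta_{w,l}\|$ are not random, and their squares sum to $V(w)$. Hence $E\|\xi_w\|^2\le V(w)$.

*Proof of Theorem 1* We begin with the **upper bound**. If $w$ is the weight of a filter $\lambda$, the Fourier transform of $g_w$ at $u\ge0$ is
$$\sum_r\lambda_r(u)c_rh_r(u)+\langle w(u,\cdot),h^\perp(u|\cdot)\rangle_n,\qquad h^\perp:=\sum_{r\ge\bar M}h_r\varphi_r. \tag{19}$$
Here $\|w(u,\cdot)\|_n^2\le C\bar M$. By (16),
$$\|h^\perp\|_n^2\le C\bar M^{-2}\|\partial_xh^\perp\|^2\le C\bar M^{-2m}\sum_ra_r|h_r|^2,$$
where for $\mathcal A$ we take $m=2$. So the second term in (19) has squared $L_2$ norm at most $C\bar M^{1-2m}=o(R_n)$. The Cauchy–Schwarz inequality now gives
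$$\|g_w-g\|\le(Qb(\lambda))^{1/2}+o(R_n^{1/2}),\qquad b(\lambda):=\sup_{u>0}\sum_r\frac{(1-\lambda_r(u))^2c_r^2}{a_r(u)}.$$
Set also $V^*(\lambda):=\pi^{-1}d_n\int_0^\infty\sum_r\lambda_r^2(u)c_r^2\,du$.

Call $\lambda^0$ *tame* if $\lambda^0_r(u)=F(u/U_n,r/W_n)$, where $F$ is fixed, compactly supported, continuous almost everywhere, and nonincreasing in its second argument. Take the smallest admissible rectangle that covers the support. On each block, replace $F$ by its supremum rounded up to a multiple of $1/L$. We call the result $\lambda\in\Lambda$ the *rounding* of $\lambda^0$.

The rounding is nonincreasing in $r$ and satisfies $b(\lambda)\le b(\lambda^0)$. By dominated convergence, $V^*(\lambda)=V^*(\lambda^0)+o(R_n)$. By (17) and (18), the weight $w$ of any of $\lambda$, $\lambda^{<M}$, $\lambda^{\ge M}$ satisfies
$$V(w)\le V^*(\lambda^0)+o(R_n)\quad\text{uniformly in }M. \tag{20}$$
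It remains to find, for each $\epsilon>0$, a tame filter with
$$Qb(\lambda^0)+V^*(\lambda^0)\le(1+\epsilon)R_n. \tag{21}$$

For $\mathcal A$ take $\lambda^0=I(u<U_n,r<W_n)$. Then $b(\lambda^0)\le Cn^{-1}\ln n$ and $V^*(\lambda^0)\sim R_n$.

For $\mathcal{AS}$ take $\lambda^0_r(u)=I(u<U_n)k(\pi r/W)$ with $W$ proportional to $W_n$. For $u\ge U_n$ we have $\sum_rc_r^2/a_r(u)\le Cn^{-\theta}=o(R_n)$. Thus (15) gives
$$b(\lambda^0)\le(1+o(1))\delta\kappa W^{1-2m},\qquad V^*(\lambda^0)\sim\theta\kappa d_nU_nW/\pi. \tag{22}$$
With $W^{2m}=\pi Q/(d_nU_n)$, the left side of (21) is at most $(1+o(1))R_n$.

For $\mathcal S$ define $W$ by $\pi^{-1}d_nJ_1W^{2m+m/\alpha}=Q$. Then $R_n=\pi^{-1}d_n\kappa J_2W^{1+m/\alpha}$. Parametrize $u\le W^{m/\alpha}$ as $u=W^{m/\alpha}\mu(z)$, and set $W_z:=WD^{\delta/\theta}(z)$, so that $u^{2\alpha}=zW_z^{2m}$. Take $\lambda_r^0(u):=(1-z)k(\pi r/W_z)$, and zero for larger $u$. By (15), uniformly in $z$,
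$$\sum_r\frac{(1-\lambda^0_r(u))^2c_r^2}{a_r(u)}\sim\kappa W_z^{1-2m}D(z)=\kappa W^{1-2m}.$$
For larger $u$ the sum is smaller than at $z=1$. Therefore
$$Qb(\lambda^0)+V^*(\lambda^0)\sim\pi^{-1}d_n\kappa W^{1+m/\alpha}\int_0^1(1-z)D^{\delta/\theta}[D+\theta(1-z)]\,d\mu=R_n.$$

In the last two cases, cut the filter at $r=AW_n$. This makes it tame and adds at most $C(AW_n)^{1-2m}$ to $b$. A large $A$ gives (21), and the upper bound is proved.

For the **lower bound** we follow the Bayesian scheme of Pinsker (1980). The construction will also serve for Theorem 2. Fix $\epsilon>0$, $y^*<\infty$, and a continuous c.d. $f^\circ\ge c/(1+y^2)$ with slice $g^\circ$.

Let $\phi$ be a Meyer scaling function: a real Schwartz function with orthonormal integer translates and with Fourier transform supported on $|u|\le(1+\epsilon)\pi$. For a band $[u_1,u_2]$ with $u_1>0$ and $u_2-u_1\asymp U_n$, set $\nu:=(u_2-u_1)/(2\pi(1+\epsilon))$ and $u_0:=(u_1+u_2)/2$. Consider the functions
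$$(2\nu)^{1/2}\phi(\nu y-j)\cos(u_0y),\qquad(2\nu)^{1/2}\phi(\nu y-j)\sin(u_0y),\qquad|j/\nu|\le y^*.$$
They are orthonormal, integrate to zero, and have spectrum in $u_1\le|u|\le u_2$. Their centers $j/\nu$, counted with multiplicity, number $2\nu$ per unit length.

Take finitely many nonoverlapping bands, and list all these functions as $\psi_j$, with centers $y_j$. To each band attach a direction $e=K/\|K\|$, with $K$ as in (17), $\|K\|^2\asymp W_n$ and $\|K\|_\infty\le CW_n$. Write $e_j$ for the direction of the band of $\psi_j$, and set
$$f_\zeta(y|x):=f^\circ(y|x)+\sum_j\zeta_j(d_ng^\circ(y_j))^{1/2}\psi_j(y)e_j(x)=:f^\circ(y|x)[1+\zeta\cdot\mathbf t(y,x)].$$
The decay of $\phi$ gives $\sum_j|\psi_j(y)|\le CU_n^{1/2}/(1+y^2)$. Hence
$$\sup_{y,x}\sum_j|\mathbf t_j(y,x)|\le CR_n^{1/2}. \tag{23}$$
Thus $f_\zeta=(1+o(1))f^\circ$ is a c.d. whenever $\max_j|\zeta_j|\le\ln n$.

The information matrix at $\zeta=0$ is
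$$\mathcal I_{jj'}=d_n\sum_le_j(X_l)e_{j'}(X_l)\int\frac{(g^\circ(y_j)g^\circ(y_{j'}))^{1/2}}{f^\circ(y|X_l)}\psi_j(y)\psi_{j'}(y)\,dy.$$
By (17), the measures with masses $d_ne_j^2(X_l)$ at $X_l$ converge to the unit mass at $x_0$. The fraction in the integrand is at most $C(1+y^2)$. It tends to one when $X_l\to x_0$, $y-y_j\to0$ and $y-y_{j'}\to0$. Further, $\sum_{j'}\int|\psi_j\psi_{j'}|(1+y^2)\,dy\le C$. The part of this sum where $|y-y_j|$ or $|y-y_{j'}|$ exceeds a fixed positive number tends to zero. Therefore the absolute row sums of $\mathcal I-\mathrm{Id}$ vanish uniformly, and
$$\|\mathcal I-\mathrm{Id}\|_{\rm op}\to0. \tag{24}$$

Now let $f^\circ$ be a Cauchy density, free of $x$, so wide that $\|f^\circ\|_a\le\epsilon$. Choose $y^*$ so that $[-y^*,y^*]$ has mass at least $1-\epsilon$. Attach a constant $s>0$ to each band, and in that band set $\zeta_j=s^{1/2}\zeta_j^0$. Here the $\zeta_j^0$ are i.i.d. with a smooth compactly supported density, second moment at most one, and Fisher information at most $1+\epsilon$. Define
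$$\mathcal C:=\frac{d_n}{\pi}\sum_{\rm bands}(u_2-u_1)\,s\sum_ra_r(u_2)\langle e,\varphi_r\rangle^2,\qquad \mathcal B:=\frac{d_n}{\pi}\sum_{\rm bands}(u_2-u_1)\frac{s\,e^2(x_0)}{1+s}.$$
By the law of large numbers, $\|f_\zeta-f^\circ\|_a^2\le(1+o_P(1))\mathcal C$. If $\limsup\mathcal C<Q$ and $\epsilon$ is small, then $f_\zeta\in\mathcal F$ with prior probability tending to one.

Given $\check g$, estimate $\zeta_j$ by rescaling $\langle\check g-g^\circ,\psi_j\rangle$ and clipping it to the range of the prior. By Bessel's inequality the loss is at least
$$\sum_jd_ng^\circ(y_j)e_j^2(x_0)(\hat\zeta_j-\zeta_j)^2.$$
This sum never exceeds $CR_n$, so parameters outside $\mathcal F$ contribute $o(R_n)$ to its mean. The van Trees inequality (Gill and Levit 1995) bounds a Bayes quadratic risk from below by the reciprocal of the sum of the mean model information and the prior information. With (23) and (24), it gives $E(\hat\zeta_j-\zeta_j)^2\ge(1-\epsilon)s/(1+s)$. Since $\epsilon$ is arbitrary, the minimax risk is at least $(1+o(1))\mathcal B$ whenever $\limsup\mathcal C<Q$.

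It remains to choose the bands. Let $e^W$ be the direction with $b_r=k(\pi r/W)$. By (15),
$$(e^W(x_0))^2\sim\kappa W/\theta,\qquad\sum_r(\pi r)^{2m}\langle e^W,\varphi_r\rangle^2\sim(\delta/\theta)W^{2m}. \tag{25}$$
Take $W$ as in the upper bound and a small $\epsilon'>0$.

- For $\mathcal A$, use the band $[1,(1-\epsilon')U_n]$, $b_r=I(r<(1-\epsilon')W_n)$ and $s=1/\epsilon'$. Then $\mathcal C\to0$.
- For $\mathcal{AS}$, use the band $[1,(1-\epsilon')U_n]$, $e=e^W$ and $s=\theta/\delta$. Then $\mathcal C\to(1-\epsilon')Q$.
- For $\mathcal S$, use the images under $z\mapsto W^{m/\alpha}\mu(z)$ of a fine partition of $[\epsilon',1-\epsilon']$, with $e=e^{W_z}$ and $s=\theta(1-z)/D(z)$. Then $\mathcal C/Q$ and $\mathcal B/R_n$ converge to Riemann sums for the integrals $J_1$ and $J_2$, divided by $J_1$ and $J_2$ respectively. Decrease all $s$ slightly to get $\limsup\mathcal C<Q$.

In each case $\lim\mathcal B/R_n$ can be made arbitrarily close to one. Theorem 1 is proved.

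*Proof of Theorem 2* In the class $\mathcal{AS}$ we have $\sum_ra_r^{-1}(u)\le Ce^{-\theta\gamma u}$. By the Cauchy–Schwarz inequality, $\sum_r\int|h_r(u)|\,du$ converges uniformly over the class. So the members of the class are uniformly bounded and equicontinuous, and their Fejér means in $x$ converge to them in the sup-norm, uniformly over the class. A Fejér mean is a c.d., and it does not increase $\|\cdot\|_a$.

Mix a Fejér mean with a small multiple of a wide Cauchy density, and use the continuity of $\sigma$. This shows that the supremum in (8) may be restricted to $f^\circ$ that are cosine polynomials in $x$, with $\|f^\circ\|_a^2<Q$ and $f^\circ\ge c/(1+y^2)$. Both operations preserve independence of $x$. Such an $f^\circ$ satisfies (9). In view of Theorem 1, it suffices to prove the bound that corresponds to one such $f^\circ$.

By truncation and mollification, choose a continuous $s(y)\ge0$, supported on some $[-y^*,y^*]$, with
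$$\int\Phi(s)\le\pi\gamma/m,\qquad\int sg^\circ\ge(1-\epsilon)\sigma(g^\circ).$$
Use the above construction with the single band $[1,(1-\epsilon)U_n]$. The dimension of $\zeta$ is then of order $\ln n$. Set $s_j:=s(y_j)$ and $\mathcal E:=2\nu d_n\int sg^\circ$. Fix $0<Q_1<Q-\|f^\circ\|_a^2$, and define $W$ by $(\delta/\theta)W^{2m}\mathcal E=Q_1$. Use the direction $e^W$, with the finitely many cosines present in $f^\circ$ deleted. This does not affect (25).

Let the $\zeta_j$ be independent $N(0,s_j)$. By the law of large numbers, there is a set of probability tending to one on which
$$|\zeta|^2\le C\ln n,\qquad d_n\sum_jg^\circ(y_j)\zeta_j^2\sim\mathcal E,\qquad\sum_j\frac{s_j(\zeta_j^2-s_j)}{1+s_j}=o(\ln n).$$
Condition the prior on this set. On it, $\|f_\zeta\|_a^2\le\|f^\circ\|_a^2+Q_1+o(1)<Q$, and the slice $g_\zeta$ satisfies
$$\|g_\zeta-g^\circ\|^2\sim\kappa W\mathcal E/\theta=\kappa(Q_1/\delta)^\delta(\mathcal E/\theta)^\theta. \tag{26}$$

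We next bound the likelihood ratio $\mathcal L$ of the mixture with respect to $f^\circ$. Put $\mathbf t^{(l)}:=\mathbf t(Y_l,X_l)$ and $Z:=\sum_l\mathbf t^{(l)}$. Under any $f_\zeta$ in the support of the prior, (23) and (24) give
$$EZ=\mathcal I\zeta,\qquad\Big\|E\sum_l\mathbf t^{(l)}\otimes\mathbf t^{(l)}-\mathrm{Id}\Big\|_{\rm op}=o(1),\qquad\sum_lE|\mathbf t^{(l)}|^4\le CR_n\ln n=o(1).$$
By Chebyshev's inequality, $\sum_l\mathbf t^{(l)}\otimes\mathbf t^{(l)}=\mathrm{Id}+o_P(1)$. Now use $\ln(1+v)\le v-v^2/2+|v|^3$. Simultaneously for all $\zeta'$ in the support,
$$\sum_l\ln(1+\zeta'\cdot\mathbf t^{(l)})\le\zeta'\cdot Z-|\zeta'|^2/2+o_P(\ln n).$$
Gaussian integration in $\zeta'$ yields
$$2\ln\mathcal L\le\sum_j\Big[\frac{s_jZ_j^2}{1+s_j}-\ln(1+s_j)\Big]+o_P(\ln n).$$
By the three moment relations above, the quadratic form in $Z$ has variance $O(\ln n)$ and mean at most
$$\sum_j\frac{s_j(\zeta_j^2+1)}{1+s_j}+o(\ln n)=\sum_js_j+o(\ln n).$$
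Hence, under the mixture,
$$\ln\mathcal L\le\tfrac12\sum_j\Phi(s_j)+o_P(\ln n)\le(1-\epsilon)\delta\ln n+o_P(\ln n).$$
The design has the same law under all c.d.'s, so this bound also holds unconditionally.

We finish with a change of measure, as in Lepski (1990). Let $\Omega:=\{\|\check g-g^\circ\|^2>R_n/\ln n\}$. By (9) and Markov's inequality, $\Omega$ has probability at most $n^{-\delta+o(1)}$ under $f^\circ$. Its probability under the mixture is therefore at most
$$o(1)+n^{(1-\epsilon/2)\delta}n^{-\delta+o(1)}=o(1).$$
Outside $\Omega$ the loss is asymptotically equal to (26). Let $\epsilon\to0$ and $Q_1\to Q-\|f^\circ\|_a^2$. Then (26) divided by $R_n$ tends to the expression under the supremum in (8). Theorem 2 is proved.

*Proof of Lemma 1* For every $U\ge0$ and every member of the class,
$$\|g\|_\infty\le\pi^{-1}\int_0^\infty|h(u|x_0)|\,du\le U/\pi+CQ^{1/2}e^{-\theta\gamma U/2},$$
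where $C$ does not depend on $Q$. With $U=0$, (14) shows that $\Pi$ is finite and equals one for small $Q$. With $U=\ln(Q)/(\theta\gamma)$, it shows that $\Pi\le C(\ln Q)^\theta$ for large $Q$.

Taking $s$ in (3) concentrated near the mode gives $\sigma(g)\ge(\pi\gamma/m)\|g\|_\infty$. Consider the density with characteristic function $(1-|u|/U)_+$, where $U=\ln(Q)/(2\gamma)$. It has $\|f\|_a^2\le Q^{1/2}/(\pi\gamma)$ and $\|g\|_\infty=U/(2\pi)$. Hence $\Pi_0\ge c(\ln Q)^\theta$.

Finally, $\Pi$ is a supremum of continuous nondecreasing functions of $Q$. So $\{Q:\Pi=1\}$ is an interval $(0,Q^*]$. Lemma 1 is proved.

*Proof of Theorem 3* Set
$$B:=1+\int_0^{2\bar U}\min\Big(1,2^{1/2}\sum_r|h_r(u)|\Big)du,\qquad v_w:=\frac Bn\sup_u\|w(u,\cdot)\|_n^2,\qquad\Sigma_w:=ES_w.$$
By the Cauchy–Schwarz inequality, $B\le C\ln^{1/2}n$ over $\mathcal S$, and $B\le C$ over $\mathcal{AS}$ and $\mathcal A$. If $\phi$ has spectrum in $[-\bar U,\bar U]$, Plancherel's identity gives $E\phi^2(Y_l)\le B\|\phi\|^2$. Also $\|w(u,\cdot)\|_\infty^2\le C\bar M\|w(u,\cdot)\|_n^2$. Consequently,
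$$\|\Sigma_w\|_{\rm op}\le v_w,\qquad \operatorname{tr}S_w=\operatorname{tr}\Sigma_w=V(w),\qquad\|\eta_{w,l}\|^2\le Cn^{-2/5}V(w)\le Cn^{-1/40}v_w. \tag{27}$$
Let $\mathcal W$ consist of zero and all the weights used by the estimator, so that $|\mathcal W|\le e^{CL^3}$. We need two probabilistic lemmas.

**Lemma 3** *There is a random variable $q\in[1,n^C]$ with $Eq\le CL^3$ and $\Pr(q>C\ln^2n)\le e^{-\ln^2(n)/2}$ such that, for all $w,w',w''\in\mathcal W$,*
$$|\langle\xi_w,g_{w'}-g_{w''}\rangle|\le(qv_w)^{1/2}\|g_{w'}-g_{w''}\|,$$
$$|\langle\xi_w,\xi_{w'}\rangle-V(w,w')|\le(qv_{w'})^{1/2}[V^{1/2}(w)+(qv_w)^{1/2}].$$

*Proof of Lemma 3* Let $2\le j\le\ln^2n$, and write $|\cdot|_j$ for the $L_j$ norm of a random variable. Put $\xi_{w,l}:=\eta_{w,l}-E\eta_{w,l}$ and $\xi_w^I:=\sum_{l\in I}\xi_{w,l}$. Bernstein's inequality and (27) give
$$|\langle\xi_w^I,\phi\rangle|_j\le C(jv_w)^{1/2}\|\phi\|.$$

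Let $H:=\max_I\big|\,\|\xi_w^I\|\,\big|_j$. The sum of $\langle\xi_{w,l},\xi_{w',l'}\rangle$ over distinct $l,l'\in I$ is four times the average of $\langle\xi_w^{I'},\xi_{w'}^{I\setminus I'}\rangle$ over all subsets $I'\subset I$. Conditioning on the first factor shows that its $L_j$ norm is at most $C(jv_{w'})^{1/2}H$. Taking $w'=w$ gives $H^2\le4V(w)+C(jv_w)^{1/2}H$. Hence $H\le C[V^{1/2}(w)+(jv_w)^{1/2}]$.

For the diagonal terms use $\big||e^{iuY}-h|^2-1\big|\le3|h|$, which yields
$$\Big|\sum_l\langle\xi_{w,l},\xi_{w',l}\rangle-V(w,w')\Big|\le(v_wv_{w'})^{1/2}.$$
Let $q\ge1$ be the smallest number for which all the asserted inequalities hold. The Markov and union bounds give $\Pr(q>Cj)\le e^{CL^3-j}$. Finally, $q\le n^C$ because $\|\xi_w\|^2\le4nV(w)\le4n\bar Uv_w$. Lemma 3 is proved.

The second lemma supplies the exact large deviation threshold. Its proof combines an elementary inequality used by Delyon (2009) with the method of mixtures (de la Peña et al. 2009).

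**Lemma 4** *Let $w\in\mathcal W$ and $1\le t\le\ln^2n$. Outside an event of probability $e^{-n^c}$,*
$$|N_{2t}(S_w)-N_{2t}(\Sigma_w)|\le n^{-1/7}V(w).$$
*Outside an event of probability $2e^{-t}$,*
$$\|\xi_w\|^2\le(1+1/\ln n)[V(w)+N_{2t}(S_w)].$$

*Proof of Lemma 4* We drop the index $w$ and assume $V>0$. By (27), $\sum_l\|\eta_l\|^4\le Cn^{-2/5}V^2$. McDiarmid's inequality then gives $\|S-\Sigma\|_{\rm HS}\le n^{-1/6}V$ outside an event of probability $e^{-n^c}$. The first claim follows from (14) and the Hoffman–Wielandt inequality.

For all real $v$ we have $e^{v-v^2/6}\le1+v+v^2/3$. Indeed, the logarithm of the ratio of the right side to the left side has derivative $v^3/(9+9v+3v^2)$. Apply this to $v=\langle\phi,\eta_l\rangle$ and use independence. With $\Gamma:=(S-\Sigma)/3$, we get
$$E\exp\{\langle\phi,\xi\rangle-\tfrac12\langle\phi,(\Sigma+\Gamma)\phi\rangle\}\le1.$$

Let $\omega_j$ be the eigenvalues of $\Sigma$, and let $\tau>\max_j\omega_j$. Project all objects onto the span of finitely many eigenvectors, and integrate over $\phi\sim N(0,(\tau\,\mathrm{Id}-\Sigma)^{-1})$. This gives
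$$E\big\{\det(\mathrm{Id}+\Gamma/\tau)^{-1/2}\exp[\tfrac12\langle\xi,(\tau\,\mathrm{Id}+\Gamma)^{-1}\xi\rangle]\big\}\le\prod_j(1-\omega_j/\tau)^{-1/2}.$$
The determinant on the left is at most $\exp(\operatorname{tr}\Gamma/\tau)$. By (27), this trace tends to zero as the projection increases to the identity. Fatou's lemma and Markov's inequality show that, with probability at least $1-e^{-t}$,
$$\|\xi\|^2\le(1+\|\Gamma\|_{\rm HS}/\tau)\,\Psi(\tau),\qquad\Psi(\tau):=\tau\Big[2t-\sum_j\ln(1-\omega_j/\tau)\Big].$$

Choose $\tau_0>\max_j\omega_j$ so that $s_j:=\omega_j/(\tau_0-\omega_j)$ satisfy $\sum_j\Phi(s_j)=2t$. Then
$$\Psi(\tau_0)=\tau_0\sum_js_j=\sum_j\omega_j(1+s_j)\le V+N_{2t}(\Sigma).$$
Take $\tau=\tau_0+n^{-1/12}V$. Since $\Psi(\tau)-2t\tau$ decreases, $\Psi(\tau)\le\Psi(\tau_0)+2tn^{-1/12}V$. Outside the first exceptional event, $\|\Gamma\|_{\rm HS}/\tau\le n^{-1/12}$. Lemma 4 is proved.

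**An oracle inequality.** For a cutoff $M$ and $w\in\mathcal W_M$, set $\rho_w^2:=\|g_w-g_{w_M}\|^2+V(w)$. Define
$$\rho(M):=\min_{w\in\mathcal W_M}\rho_w,\qquad\Delta(M):=\|g_{w_M}-g\|.$$
All the weights in Step 2 satisfy $v_w\le v:=CBM/n$. Consider $\|\hat g_w-g_{w_M}\|^2$ and the criterion (12) minus $\|\xi_{w_M}\|^2$. Expanding the squares and using Lemma 3 shows that each differs from $\rho_w^2$ by at most $C[(qv)^{1/2}\rho_w+qv]$. Hence $\|\tilde g_M-g_{w_M}\|\le\rho(M)+C(qv)^{1/2}$. Since $M_j\le L\hat M$,
$$\|\tilde g-g\|\le T^{-1}\sum_j[\rho(M_j)+\Delta(M_j)]+C(qBL\hat M/n)^{1/2}. \tag{28}$$

**The remainder.** By (19), the weights in (11) satisfy $\|g_w\|^2\le M/n$ for all $M\ge M^*$, where

- $M^*=Cn^\delta$ for $\mathcal S$ and $\mathcal{AS}$;
- $M^*=C\ln n$ for $\mathcal A$;
- $M^*=1$ under independence, since then $g_w=0$.

For such $M$, Lemma 4 gives $\Pr(\hat M>M)\le C|\Lambda|e^{-L^4}/M$. Splitting according to whether $q\le C\ln^2n$, we obtain
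$$E\{q\hat M\}\le2M^*Eq+C|\Lambda|e^{-L^4}\ln^3n+o(1)\le CL^3M^*.$$
So the last term in (28) has second moment at most $CBL^4M^*/n$. This is $o(R_n)$ for all three families. From now on, $o_2$ denotes a random variable that does not depend on $M$ and has second moment $o(R_n)$.

**Part (c).** Under independence, $\Delta^2(M)=\pi^{-1}\int_{\bar U}^\infty|h_0|^2du$. Both this quantity and $BL^4/n$ are of smaller order than the asserted risks. The design-free weights give
$$\rho^2(M)\le\min_{\lambda\in\Lambda}\pi^{-1}\int_0^\infty[(1-\lambda_0)^2|h_0|^2+n^{-1}\lambda_0^2]\,du.$$
In the analytic case use the rounding of $I(u<U_n)$. In the Sobolev case use the rounding of Pinsker's filter $(1-(u/U)^\alpha)_+$. It gives the bound
$$QU^{-2\alpha}+(1+o(1))\frac{2\alpha^2U}{\pi(\alpha+1)(2\alpha+1)n},$$
and minimization in $U$ proves (c).

**Bounds on $\rho$ and $\Delta$.** Take the rounding $\lambda$ of the filter in (21), and use $\lambda^{<M}$ as a candidate in Step 2. Since $\epsilon$ is arbitrary, (19) and (20) give
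$$\max_M\rho^2(M)\le(1+o(1))R_n. \tag{29}$$

Now let $\lambda$ be the rounding of any tame filter. Let $M\ge\hat M$, and let $w$ be the weight of $\lambda^{\ge M}$. Either $w=0$ or $M\le CW_n$. In the latter case $V(w)\le CR_n$ and $v_w\le CBW_n/n$. By (14) and (27),
$$N_{2t_M}(\Sigma_w)\le CR_n(\beta_n^{1/2}+\beta_n),\qquad\beta_n:=B(\ln W_n+L^4)/U_n. \tag{30}$$
Here $\beta_n\to0$ for $\mathcal S$ and $\mathcal A$, and $\beta_n\le C$ for $\mathcal{AS}$.

Lemma 3, inequality (11) and the first claim of Lemma 4 yield
$$[\|g_w\|^2+V(w)]^{1/2}\le\|\hat g_w\|+C(qv_w)^{1/2}\le[V(w)+N_{2t_M}(\Sigma_w)]^{1/2}+o_2.$$
Squaring and canceling $V(w)$ gives $\|g_w\|\le N_{2t_M}^{1/2}(\Sigma_w)+o_2$.

Apart from the negligible term in (19), the Fourier transform of $g-g_{w_M}-g_w$ is bounded in modulus by $\sum_r(1-\lambda_r)|c_rh_r|$. Therefore, for all $M\ge\hat M$,
$$\Delta(M)\le\Big[\pi^{-1}\int_0^\infty\Big(\sum_r(1-\lambda_r)|c_rh_r|\Big)^2du\Big]^{1/2}+N_{2t_M}^{1/2}(\Sigma_w)+o_2. \tag{31}$$
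The first term on the right is at most $(Qb(\lambda))^{1/2}$.

**Part (a).** Use the rounding of $I(u<AU_n,r<AW_n)$. For any $\epsilon>0$, a large $A$ gives $Qb(\lambda)\le\epsilon R_n$. By (30) and (31), $\Delta(M_j)\le(\epsilon R_n)^{1/2}+o_2$. Now (28), (29) and Theorem 1 prove (a).

**Part (b).** The lower bound follows from (a) and Theorem 2. For the upper bounds, take any sequence $f=f_n$ in the class. Let $f^\flat$ be its Fejér mean, which uses the indices $r<r_n:=\lceil\ln n\rceil$. Passing to a subsequence, assume that $Q-\|f^\flat\|_a^2\to Q'$ and $\sigma(g)\to\sigma$. The slices of $f^\flat$ have the same limit $\sigma$. Hence
$$\Pi':=\max\{1,(Q'/(\delta Q))^\delta(\sigma/\theta)^\theta\}\le\Pi.$$
Since $Q'\le Q$, both upper bounds follow once we show that $\limsup\mathcal R(\tilde g,f)/R_n\le\Pi'$.

Fix $\epsilon>0$. In (31) use the filter from (22), with an arbitrary fixed ratio $W/W_n$, cut at a large multiple of $W_n$ and rounded. Since $1-k(v)\le v^{2m}$, the indices $r<r_n$ contribute $o(R_n^{1/2})$ to the first term of (31). The remaining indices carry at most $Q'+o(1)$ of $\|f\|_a^2$. So the first term is at most
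$$(\delta\kappa Q'W^{1-2m})^{1/2}+\epsilon R_n^{1/2}.$$

We now evaluate the second term. The weight has the form $I(u<U')w(x)$ with $U'\sim U_n$. Thus $\Sigma_w$ is the compression, to functions with spectrum in $[-U',U']$, of multiplication by
$$G(y):=n^{-2}\sum_lw^2(X_l)f(y|X_l).$$
We use the convexity argument of Berezin (1972). Let $\phi_j$ be a real orthonormal eigenbasis of this compression, with eigenvalues $\omega_j$. Then $\sum_j\phi_j^2(y)=U'/\pi$. Given $s_j\ge0$ with $\sum_j\Phi(s_j)\le2t$, put $s(y):=(\pi/U')\sum_js_j\phi_j^2(y)$. Jensen's inequality gives $\int\Phi(s)\le2\pi t/U'$, while $\sum_js_j\omega_j=(U'/\pi)\int sG$. Hence
$$N_{2t}(\Sigma_w)\le(U'/\pi)N_{2\pi t/U'}(G).$$

For $M\le CW_n$ we have $2\pi t_M/U'\le(1+o(1))\pi\gamma/m$. By (17), (18) and equicontinuity of the class,
$$G=n^{-1}\|w\|_n^2\,g+G_1,\qquad\|G_1\|_\infty=o(W_n/n),\qquad\|G_1\|_1\le CW_n/n.$$
Using (14), we conclude that $N_{2t_M}(\Sigma_w)\le\sigma V(w)+o(R_n)$, uniformly in $M$. Together with (20) and (22), this gives
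$$\Delta(M)\le(\delta\kappa Q'W^{1-2m})^{1/2}+(\sigma\theta\kappa d_nU_nW/\pi)^{1/2}+\epsilon R_n^{1/2}+o_2.$$
By the weighted arithmetic–geometric mean inequality, the infimum over $W$ of the square of the sum of the first two terms is $(Q'/(\delta Q))^\delta(\sigma/\theta)^\theta R_n$. So a suitable ratio $W/W_n$ yields
$$\Delta(M)\le(\Pi'^{1/2}+2\epsilon)R_n^{1/2}+o_2\quad\text{for all }M\ge\hat M. \tag{32}$$

Two more bounds hold for every $M$:
$$\Delta^2(M)\le CM^{1-2m}+o(R_n),\qquad\rho^2(M)\le CU_nM/n+o(R_n).$$
The first follows from (19). The second follows from the candidate $I(u<U,r<M)$, with $U$ a power of two in $[U_n,2U_n)$. Choose $A$ large and divide the cutoffs $M_j$ into three groups.

- If $M_j\ge AW_n$, then $\Delta(M_j)\le\epsilon R_n^{1/2}$, and $\rho(M_j)$ is bounded by (29).
- If $M_j\le W_n/A$, then $\rho(M_j)\le\epsilon R_n^{1/2}$, and $\Delta(M_j)$ is bounded by (32).
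- At most $2\log_2A+1$ indices $j$ remain. For them, (29) and (32) give $\rho(M_j)+\Delta(M_j)\le CR_n^{1/2}+o_2$.

Since $T\to\infty$, the third group is negligible in the average in (28). Therefore
$$\|\tilde g-g\|\le(\Pi'^{1/2}+3\epsilon)R_n^{1/2}+o_2.$$
As $\epsilon$ is arbitrary, Theorem 3 is proved.
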